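# A short proof of the rounding error bound for predict-and-recompute conjugate gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient variants PR-CG and pipe-PR-CG of Chen and Carson predict the squared norm of each updated residual before computing it. The main result of their analysis is that, without a preconditioner and to first order in the unit roundoff $\epsilon$, the prediction errs by at most $(7n+30)\epsilon(\|\mathbf r_{k-1}\|^2+\|\mathbf r_k\|^2)$, where $n$ is the dimension. We prove this by one substitution, which turns the computed predictor into a rounded copy of the scalar identity $y^2-2y(y-z)+(y-z)^2=z^2$. In the standard floating point model with $(n+8)\epsilon\le1/8$, the proof neglects no higher-order terms and gives a smaller constant. We also recover the accompanying results on omitting the recomputation, on the residual gap, and on the Lanczos recurrence. An example shows that no such bound holds uniformly in the matrix for Meurant's shorter predictor.

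**Key words.** Krylov subspace methods, conjugate gradient, rounding error analysis

## 1. Introduction and background

Let $\mathbf A\in\mathbb R^{n\times n}$ be symmetric positive definite. Each step of the conjugate gradient method (CG) of Hestenes and Stiefel [8] for $\mathbf{Ax}=\mathbf b$ needs two inner products, and the second must wait for the first. On a parallel machine this means two global synchronizations. One of them can be removed by obtaining $\|\mathbf r_k\|^2$ from a scalar recurrence, but rounding errors may then drive the computed value below zero. Meurant [10] proposed treating this value as a provisional prediction $\nu_k'$ and replacing it by an inner product at the next synchronization.

Chen and Carson [3] built the variants PR-CG and pipe-PR-CG on this idea and explained why it works. Their paper has no numbered theorems. We take its main theorem to be the first-order estimate in [3, §3.1] for the unpreconditioned algorithms,

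$$
\big|\,\|\mathbf r_k\|^2-\nu_k'\,\big|\le(7n+30)\,\epsilon\,\big(\|\mathbf r_{k-1}\|^2+\|\mathbf r_k\|^2\big),\tag{1.1}
$$

together with its consequence that $\nu'_k>0$ unless the residual norm falls very sharply in a single step.

The proof in [3] first expresses the gap through five local rounding errors. It then resolves two coupled inequalities for an auxiliary vector and the residual update error, bounds the other four errors separately, and collects the results while dropping terms of order $\epsilon^2$. The closest later work we know is that of Carson and Hercík [2, §4.1], who report the first-order constant $6n+21$ from a modification of the same algebra.

Our contribution is a proof of (1.1) that needs neither the error identity nor the separate estimates. We solve the computed residual update for the step, entry by entry, and substitute into the predictor before taking any absolute values. Only entries of $\mathbf r_{k-1}$ and $\mathbf r_k$ remain, and the bound follows by counting roundings. To cover the rest of the analysis in [3, §3], we also derive its other formulas. Apart from the bound without recomputation, those derivations are the usual eliminations [3, 4, 6, 7], and we claim no novelty for them.

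The discussion preceding (1.1) in [3] also names two variants that use Meurant's original predictor, although the derivation there treats only the three-term predictor (2.1) below. The restriction is necessary: Section 4.2 shows that (1.1) can fail for those two variants.

The tools are classical. Rounding counters are due to Stewart [13] (see also [9, Chapter 3]), and we use them in an interval form in the manner of Olver [11]. Chen and Carson also solve the residual update for the step, in order to bound its norm. Componentwise analysis of inner products evaluated through a Gram matrix appears in the work of Carson and Demmel on $s$-step Lanczos [1].

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, all iterates are the computed ones, and $\rho_k:=\|\mathbf r_k\|$. As in [3, §3], no preconditioner is used.

## 2. The variants

Both variants start from $\mathbf r_0=\mathbf b-\mathbf{Ax}_0$, $\mathbf p_0=\mathbf r_0$ and $\mathbf s_0=\mathbf{Ap}_0$, followed by lines 5 and 6 below with $k=0$. The pipelined variant also sets $\mathbf w_0=\mathbf{Ar}_0$ and $\mathbf u_0=\mathbf{As}_0$.

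**Algorithm 2.1 (PR-CG and pipe-PR-CG [3]).** For $k=1,2,\dots$:

1. $\mathbf x_k=\mathbf x_{k-1}+\alpha_{k-1}\mathbf p_{k-1}$ and $\mathbf r_k=\mathbf r_{k-1}-\alpha_{k-1}\mathbf s_{k-1}$.
2. Predict
$$\nu_k'=\nu_{k-1}-2\alpha_{k-1}\sigma_{k-1}+\alpha_{k-1}^2\gamma_{k-1}.\tag{2.1}$$
3. $\beta_k=\nu_k'/\nu_{k-1}$ and $\mathbf p_k=\mathbf r_k+\beta_k\mathbf p_{k-1}$.
4. In PR-CG, $\mathbf s_k=\mathbf{Ap}_k$. In pipe-PR-CG,
$$\mathbf w_k'=\mathbf w_{k-1}-\alpha_{k-1}\mathbf u_{k-1},\quad \mathbf s_k=\mathbf w_k'+\beta_k\mathbf s_{k-1},\quad \mathbf u_k=\mathbf{As}_k,\quad \mathbf w_k=\mathbf{Ar}_k.$$
5. $\nu_k=\mathbf r_k^{\mathsf T}\mathbf r_k$, $\ \sigma_k=\mathbf r_k^{\mathsf T}\mathbf s_k$, $\ \gamma_k=\mathbf s_k^{\mathsf T}\mathbf s_k$, $\ \mu_k=\mathbf p_k^{\mathsf T}\mathbf s_k$.
6. $\alpha_k=\nu_k/\mu_k$.

The variants M-CG and pipe-M-CG replace (2.1) by Meurant's predictor

$$\nu_k'=-\nu_{k-1}+\alpha_{k-1}^2\gamma_{k-1}.\tag{2.2}$$

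Statements about step $k$ presume that it is reached without a division by zero.

## 3. Rounding error analysis

We work in the standard model, which excludes underflow and overflow: each arithmetic operation has relative error at most $\epsilon>0$. The sums and products in an inner product or in (2.1) may be associated in any order. We assume $(n+8)\epsilon\le1/8$ and put

$$
\bar\epsilon:=\frac{\epsilon}{1-(n+8)\epsilon}\le\frac87\epsilon,\qquad \theta:=(5n+27)\bar\epsilon<(7n+30)\epsilon .
$$

The *counter* $\langle j\rangle$ denotes a number in $[(1-\epsilon)^j,(1-\epsilon)^{-j}]$, possibly different at each occurrence. Each operation multiplies its exact result by $\langle1\rangle$, and we have $\langle i\rangle\langle j\rangle=\langle i+j\rangle$ and $1/\langle j\rangle=\langle j\rangle$. Since $(1-\epsilon)^j\ge1-j\epsilon$,

$$
|\langle j\rangle-1|\le j\bar\epsilon\qquad(j\le n+8).\tag{3.1}
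$$

Each term of an inner product undergoes one multiplication and at most $n-1$ additions, so it acquires a factor $\langle n\rangle$.

### 3.1. Predict-and-recompute CG

Write $\Delta_{\nu_k'}:=\rho_k^2-\nu_k'$ for the error of the prediction.

**Theorem 3.1.** *In the standard model with $(n+8)\epsilon\le1/8$, unpreconditioned PR-CG and pipe-PR-CG satisfy*

$$
|\Delta_{\nu_k'}|\le\theta\,(\rho_{k-1}^2+\rho_k^2).
$$

*In particular, (1.1) holds with no neglected terms, and $\nu_k'>0$ whenever $\rho_k>0$ and*

$$
\frac{\rho_{k-1}^2}{\rho_k^2}\le\frac1{(7n+30)\epsilon}-1 .
$$

*Proof.* Let $y,z,s$ be corresponding entries of $\mathbf r_{k-1},\mathbf r_k,\mathbf s_{k-1}$, and let $\sum$ run over the $n$ entries. The residual update is $z=(y-\alpha_{k-1}s\langle1\rangle)\langle1\rangle$, so

$$
\alpha_{k-1}s=y\langle1\rangle-z\langle2\rangle.\tag{3.2}
$$

Each term of (2.1) undergoes at most two additions, and the last two terms also undergo two multiplications each. Writing out the inner products and substituting (3.2) gives

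$$
\nu_k'=\sum\Big[y^2\langle n+2\rangle-2y\big(y\langle1\rangle-z\langle2\rangle\big)\langle n+4\rangle+\big(y\langle1\rangle-z\langle2\rangle\big)^2\langle n+4\rangle\Big].\tag{3.3}
$$

Multiplied out, the summand is

$$
y^2\big(\langle n+2\rangle-2\langle n+5\rangle+\langle n+6\rangle\big)+2yz\big(\langle n+6\rangle-\langle n+7\rangle\big)+z^2\langle n+8\rangle ,
$$

which becomes $z^2$ when every counter is replaced by $1$. Hence (3.1) yields

$$
|\Delta_{\nu_k'}|\le\bar\epsilon\sum\big[(4n+18)y^2+(4n+26)|yz|+(n+8)z^2\big]\le\theta\sum(y^2+z^2).\tag{3.4}
$$

The last step uses $4|yz|\le y^2+4z^2$ and $26|yz|\le9y^2+19z^2$. Under the stated condition on $\rho_{k-1}/\rho_k$, the right side is less than $\rho_k^2$, so $\nu_k'>0$. ∎

The proof never asks how $\alpha_{k-1}$ or $\mathbf s_{k-1}$ was obtained. This is why it covers both variants and involves no property of $\mathbf A$.

The same display shows what recomputation contributes. Suppose that $\nu_{k-1}'$ is used in place of $\nu_{k-1}$ throughout, starting from $\nu_0'=\nu_0$, and call the resulting gap $\underline\Delta_{\nu_k'}$. The first term of the computed predictor is then $(\sum y^2-\underline\Delta_{\nu_{k-1}'})\langle2\rangle$. Thus (3.3) holds with the single extra term $-\underline\Delta_{\nu_{k-1}'}\langle2\rangle$, and

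$$
|\underline\Delta_{\nu_k'}|\le(1+2\bar\epsilon)|\underline\Delta_{\nu_{k-1}'}|+\theta(\rho_{k-1}^2+\rho_k^2).
$$

Since $|\underline\Delta_{\nu_0'}|\le n\bar\epsilon\rho_0^2\le\theta\rho_0^2$, it follows that

$$
|\underline\Delta_{\nu_k'}|\le2\theta(1+2\bar\epsilon)^k\sum_{i=0}^k\rho_i^2.\tag{3.5}
$$

To first order this is the bound $\epsilon\,O(n)\sum_i\rho_i^2$ of [3]. Without recomputation, the large early residuals stay in the estimate permanently.

#### 3.1.1. Maximum attainable accuracy

For a vector $\mathbf v$ assigned in Algorithm 2.1, let $\delta_{\mathbf v}$ be its computed value minus the exact value of the assigned expression at the computed inputs. The vector form of (3.2) is

$$
\alpha_{k-1}\mathbf s_{k-1}=\mathbf r_{k-1}-\mathbf r_k+\delta_{\mathbf r_k},\qquad\|\delta_{\mathbf r_k}\|\le\bar\epsilon(\rho_{k-1}+2\rho_k).\tag{3.6}
$$

Define the gaps $\Delta_{\mathbf r_k}:=\mathbf b-\mathbf{Ax}_k-\mathbf r_k$ and $\Delta_{\mathbf s_k}:=\mathbf{Ap}_k-\mathbf s_k$. Add $\mathbf A$ times the update of $\mathbf x_i$ to the update of $\mathbf r_i$, and sum over $i$. For either variant this gives

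$$
\Delta_{\mathbf r_k}=\Delta_{\mathbf r_0}-\sum_{i=1}^k\big(\alpha_{i-1}\Delta_{\mathbf s_{i-1}}+\mathbf A\delta_{\mathbf x_i}+\delta_{\mathbf r_i}\big).\tag{3.7}
$$

In PR-CG we have $\Delta_{\mathbf s_i}=-\delta_{\mathbf s_i}$, so the residual gap is a sum of local errors.

#### 3.1.2. Towards understanding convergence

Greenbaum's theory [5] requires the normalized residuals $\mathbf q_{k+1}:=(-1)^k\mathbf r_k/\rho_k$ to nearly satisfy a symmetric three-term recurrence. Let $k\ge1$, suppose that the residuals and step lengths below are nonzero, and set

$$
\mathbf g_k:=\mathbf{Ar}_k-\mathbf s_k+\beta_k\mathbf s_{k-1},\qquad\Delta_{\beta_k}:=\beta_k-\rho_k^2/\rho_{k-1}^2 .
$$

Use (3.6) to eliminate $\mathbf s_k$ and $\mathbf s_{k-1}$ from the first definition, and multiply by $(-1)^k/\rho_k$. For either variant we obtain

$$
\mathbf{Aq}_{k+1}=\frac{\rho_{k+1}}{\alpha_k\rho_k}\mathbf q_{k+2}+\Big(\frac1{\alpha_k}+\frac{\beta_k}{\alpha_{k-1}}\Big)\mathbf q_{k+1}+\frac{\rho_k}{\alpha_{k-1}\rho_{k-1}}\mathbf q_k+\mathbf F_{k+1},\tag{3.8}
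$$

where

$$
\mathbf F_{k+1}=\frac{\Delta_{\beta_k}\rho_{k-1}}{\alpha_{k-1}\rho_k}\mathbf q_k+\frac{(-1)^k}{\rho_k}\Big(\mathbf g_k+\frac{\delta_{\mathbf r_{k+1}}}{\alpha_k}-\frac{\beta_k\delta_{\mathbf r_k}}{\alpha_{k-1}}\Big).
$$

The terms of $\nu_{k-1}$ are nonnegative, so $\nu_{k-1}=\rho_{k-1}^2\langle n\rangle$ and $\beta_k=(\rho_k^2-\Delta_{\nu_k'})\langle n+1\rangle/\rho_{k-1}^2$. Because $(n+1)\bar\epsilon\le\min(1/7,\theta/5)$, Theorem 3.1 gives

$$
|\Delta_{\beta_k}|\le2\theta\,(1+\rho_k^2/\rho_{k-1}^2).\tag{3.9}
$$

In PR-CG, applying $\mathbf A$ to the update of $\mathbf p_k$ shows that $\mathbf g_k=\beta_k\delta_{\mathbf s_{k-1}}-\delta_{\mathbf s_k}-\mathbf A\delta_{\mathbf p_k}$. Thus $\mathbf F_{k+1}$ involves only local errors. As in [3], this identifies the perturbation but does not by itself establish a rate of convergence.

### 3.2. Pipelined predict-and-recompute CG

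Theorem 3.1 and (3.5)–(3.9) already apply to pipe-PR-CG. It remains to identify $\Delta_{\mathbf s_k}$ and $\mathbf g_k$, both of which depend on the gap $\Delta_{\mathbf w_k'}:=\mathbf{Ar}_k-\mathbf w_k'$.

#### 3.2.1. Maximum attainable accuracy

By (3.6), $\mathbf{Ar}_k=\mathbf{Ar}_{k-1}-\alpha_{k-1}\mathbf{As}_{k-1}+\mathbf A\delta_{\mathbf r_k}$. Subtracting the update of $\mathbf w_k'$ gives

$$
\Delta_{\mathbf w_k'}=-\delta_{\mathbf w_{k-1}}+\big(\alpha_{k-1}\delta_{\mathbf u_{k-1}}+\mathbf A\delta_{\mathbf r_k}-\delta_{\mathbf w_k'}\big),\tag{3.10}
$$

which contains only local errors. If $\mathbf w_{k-1}$ is not recomputed, the first term becomes $\Delta_{\mathbf w_{k-1}'}$. The gap is then its initial value plus the sum of the parenthesized terms over all steps.

The updates of $\mathbf p_k$ and $\mathbf s_k$ give $\Delta_{\mathbf s_k}=\beta_k\Delta_{\mathbf s_{k-1}}+\Delta_{\mathbf w_k'}+\mathbf A\delta_{\mathbf p_k}-\delta_{\mathbf s_k}$. The residual gap is therefore (3.7) with

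$$
\Delta_{\mathbf s_k}=\Delta_{\mathbf s_0}\prod_{\ell=1}^k\beta_\ell+\sum_{j=1}^k\big(\Delta_{\mathbf w_j'}+\mathbf A\delta_{\mathbf p_j}-\delta_{\mathbf s_j}\big)\prod_{\ell=j+1}^k\beta_\ell .\tag{3.11}
$$

Identities (3.7), (3.10) and (3.11) do not use the formula for $\nu_k'$, so they hold for pipe-M-CG as well.

#### 3.2.2. Towards understanding convergence

The update of $\mathbf s_k$ says that $\mathbf g_k=\Delta_{\mathbf w_k'}-\delta_{\mathbf s_k}$. By (3.9) and (3.10), the perturbation in (3.8) again involves only local errors.

## 4. Numerical examples

Both examples can be checked by hand. We use binary arithmetic with rounding to nearest, separately rounded products, left-to-right sums, and $\mathbf x_0=\mathbf 0$. Rounding is denoted by $\operatorname{fp}$. The floating point neighbors of $1$ are $1-\epsilon$ and $1+2\epsilon$.

### 4.1. The threshold for positivity

The bracket in (3.4) is at most $(n+8)(2|y|+|z|)^2$, so the proof also gives

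$$
|\Delta_{\nu_k'}|\le(n+8)\bar\epsilon\,(2\rho_{k-1}+\rho_k)^2 .
$$

As $n\to\infty$ with $n\epsilon\to0$, this guarantees $\nu_k'>0$ once $\rho_k^2/\rho_{k-1}^2$ exceeds a threshold of size $(4+o(1))n\epsilon$. We show that the factor $4$ cannot be lowered.

Let $n\ge5$ and $h=1+2\epsilon$. Let $\tau$ be the largest floating point number with $\operatorname{fp}(\tau^2)<\epsilon$, so that $\tau^2<\epsilon$ and $\tau^2=\epsilon(1+O(\epsilon))$. With $\mathbf e$ the vector of $n-1$ ones, take

$$
\mathbf A=\begin{bmatrix}1&-\tau\mathbf e^{\mathsf T}\\-\tau\mathbf e&n\epsilon\,\mathbf I\end{bmatrix},\qquad\mathbf b=\begin{bmatrix}h\\\tau\mathbf e\end{bmatrix}.
$$

The matrix is positive definite because $(n-1)\tau^2<n\epsilon$.

A floating point number in $(1,2)$ is unchanged by a rounded addition of magnitude less than $\epsilon$. Hence $\mathbf s_0=(h,-\tau',\dots,-\tau')^{\mathsf T}$, where

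$$\tau'=\operatorname{fp}\big(\operatorname{fp}(\tau h)-\operatorname{fp}(n\epsilon\tau)\big)=\tau(1+O(n\epsilon)).$$

Here $0<\tau'\le\tau$, since $\tau\le\operatorname{fp}(\tau h)\le(1+4\epsilon)\tau$ and $4\epsilon\tau\le\operatorname{fp}(n\epsilon\tau)<\tau$. In each inner product, every term after the first is therefore rounded away, and $\nu_0=\sigma_0=\gamma_0=\mu_0=\operatorname{fp}(h^2)$. So $\alpha_0=1$, the first entry of $\mathbf r_1$ is zero, and the others equal $\operatorname{fp}(\tau+\tau')$. This gives

$$
\nu_1'=0,\qquad\rho_1^2/\rho_0^2=4(n-1)\epsilon\,(1+O(n\epsilon)).
$$

### 4.2. Meurant's predictor

Substituting (3.2) into (2.2) gives

$$
\nu_k'=\sum\big[y^2(\langle n+5\rangle-\langle n+1\rangle)-2yz\langle n+6\rangle+z^2\langle n+7\rangle\big].
$$

The cross term no longer cancels. For M-CG and pipe-M-CG, the conclusion from (3.1) is instead

$$
\big|\Delta_{\nu_k'}-2\,\mathbf r_{k-1}^{\mathsf T}\mathbf r_k\big|\le3(n+7)\bar\epsilon\,(\rho_{k-1}^2+\rho_k^2).\tag{4.1}
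$$

To see that the inner product cannot be omitted, take $\mathbf A=\operatorname{diag}(1,\lambda)$ with $\lambda=\epsilon/8$, and $\mathbf b=(1,1)^{\mathsf T}$. Sinha [12, Theorem 1] uses the same matrix and initial residual, with the coordinates exchanged, to make steepest descent cycle. Since $1+\lambda$, $1+\lambda^2$ and $1-2\lambda$ all round to $1$, all four variants compute $\nu_1'=2$, $\beta_1=1$, and the following values. (The pipelined variants have $\mathbf w_1'=(-1,\lambda)^{\mathsf T}$.)

| $k$ | $\mathbf r_k$ | $\mathbf p_k$ | $\mathbf s_k$ | $\nu_k$ | $\sigma_k$ | $\gamma_k$ | $\mu_k$ | $\alpha_k$ |
|---|---|---|---|---|---|---|---|---|
| 0 | $(1,1)$ | $(1,1)$ | $(1,\lambda)$ | $2$ | $1$ | $1$ | $1$ | $2$ |
| 1 | $(-1,1)$ | $(0,2)$ | $(0,2\lambda)$ | $2$ | $2\lambda$ | $4\lambda^2$ | $4\lambda$ | $1/(2\lambda)$ |

Thus $\mathbf r_2=(-1,0)^{\mathsf T}$, with $\rho_1^2=2$ and $\rho_2^2=1$. Formula (2.1) returns the correct value $\nu_2'=1$, whereas (2.2) returns $\nu_2'=-1$.

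This matrix has condition number $8/\epsilon$. The example rules out a bound of the form (1.1) for (2.2) that is uniform in $\mathbf A$, but it says nothing against (2.2) on well-conditioned problems.

## 5. Future work

We have not bounded $\mathbf r_{k-1}^{\mathsf T}\mathbf r_k$. Such a bound, under suitable assumptions on $\mathbf A$, would turn (4.1) into a positivity criterion for Meurant's predictor. It is also needed, together with a bound on $\|\mathbf F_k\|/\|\mathbf A\|$, before the convergence theory of [5] can be applied to these variants.

## 6. Conclusion

Written in terms of two successive residuals, the predictor of unpreconditioned PR-CG and pipe-PR-CG is a sum of expressions $y^2-2y(y-z)+(y-z)^2$ in which each monomial carries at most $n+8$ roundings. The bound of Chen and Carson and its positivity criterion follow by counting them. Omitting the recomputation adds just one term, the previous gap.

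## Appendix A. A note on the constants

Theorem 3.1 allows any evaluation order and charges a rounding for multiplication by $2$. The analysis in [3] charges three roundings to each term of (2.1), as is appropriate for left-to-right evaluation with exact doubling. Under that convention, (3.2) also recovers the constant of [2].

Put $t=\alpha_{k-1}s$. Then $\nu_k'$ differs from $\sum(y-t)^2$ by at most $(n+3)\bar\epsilon\sum(|y|+|t|)^2$, and (3.2) gives $|y-t-z|\le\bar\epsilon(|y|+2|z|)$. To first order in $\epsilon$,

$$
\begin{aligned}
|\Delta_{\nu_k'}|&\le\epsilon\big[(n+3)(2\rho_{k-1}+\rho_k)^2+2\rho_k(\rho_{k-1}+2\rho_k)\big]\\
&=\epsilon\big[(4n+12)\rho_{k-1}^2+(4n+14)\rho_{k-1}\rho_k+(n+7)\rho_k^2\big].
\end{aligned}
$$

Adding the error $n\epsilon\rho_k^2$ of $\nu_k$ and using $2\rho_{k-1}\rho_k\le\rho_{k-1}^2+\rho_k^2$, we find that both $|\Delta_{\nu_k'}|$ and $|\nu_k-\nu_k'|$ are at most $(6n+19)\epsilon(\rho_{k-1}^2+\rho_k^2)$ to first order.

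The three coefficients above are no larger than the values $4n+12$, $4n+18$ and $n+9$ obtained by summing the individual estimates in [3]. An intermediate line there prints the first as $3n+12$, which Section 4.1 shows to be too small. This misprint does not affect (1.1).
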